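\documentclass[letterpaper, 10 pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ue}{\mathcal{U}_\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf
Iterative inference of nonlinearity measures over convex model sets:\\ order-optimal sampling under a strict Lipschitz bound
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we derive an iterative scheme that infers the nonlinearity measure of an unknown Lipschitz system, together with a best linear model from a compact convex set, from input-output experiments. Inputs below a fixed norm are excluded. The guaranteed lower and upper bounds converge to the measure for exact data. For noisy data, their limits differ by at most twice the relative noise level. For exact data and on every system, the scheme needs at most eight times as many experiments as the best method that certifies a model to the same tolerance under an enlarged Lipschitz bound. The enlargement involves no dimension, and the competing method may be randomized and tailored to the system. No enlargement is needed if the Lipschitz bound is strict and the input set is a box that contains the origin and is wide compared with the excluded inputs. For small tolerances, the number of experiments is then optimal up to a factor independent of the tolerance, the trajectory length, and the number of model parameters. For deterministic schemes, this factor must grow exponentially with the number of basis signals, and convexity cannot be dropped.
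\end{abstract}

\section{Introduction}

Robust control can handle a nonlinear plant once a linear model and a bound on the gain of the model error are available. The smallest such gain is a nonlinearity measure \cite{SA09}. If the plant is unknown, then both the model and the bound have to come from experiments, and their number is often the limiting cost.

For Lipschitz systems, guaranteed bounds are computed from a given data set in \cite{MoA16} for gains and conic relations and in \cite{MA19} for nonlinearity measures. In the worst case, estimating a gain takes about as many samples as approximating the whole system \cite{Sharf}. One remedy is structural knowledge, such as polynomial dynamics with state measurements \cite{MA23}. Another is to choose the experiments sequentially. Martin and Allg\"ower \cite{MA20} do so by branch and bound. Their main theorem states that, for noise-free data, their upper bound converges to the error gain of a linear model which is fixed at initialization. It gives no rate, and updating the model is left to future work.

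For a fixed model, the task resembles certified maximization of a Lipschitz function. The cost of that problem on an individual function is determined in \cite{HJL} for one variable, and in \cite{BCG} for several variables up to a logarithm of the tolerance. Zhao \cite{Zhao} recently removed the logarithm, also against randomized methods, and treated Gaussian noise. In several variables, these characterizations require a margin between the slope of the function and the known Lipschitz bound, and their constants are exponential in the dimension. For the farthest point on a Lipschitz curve, a logarithmic loss is unavoidable without such a margin \cite{BD}. None of these works includes a minimization over models. Convex--non-concave min-max problems are solved in \cite{EXOTIC} by a tree search over tuples whose length grows with the number of parameters, with an upper bound on the optimality gap.

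In this paper, we strengthen the convergence theorem of \cite{MA20} by means of a new sampling rule. For any compact convex model set, our bounds converge to the nonlinearity measure itself. Under noise of relative size $\delta$, their limits differ by at most $2\delta$, which is best possible in general. Our main contribution is a comparison, on each individual system, with a method that may be tailored to this system. Such a method can select in advance both its inputs and the nearly optimal model that is cheapest to certify. For exact data, we lose at most a factor of eight if the competitor has to cover a Lipschitz bound enlarged by a dimension-free amount. For a strict Lipschitz bound and the boxes specified in Section~\ref{sec:setup}, we lose only a constant factor for small tolerances without any enlargement. To our knowledge, these are the first guarantees of this type that include the optimization of the model.

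They do not follow by applying fixed-model results to the optimal model. For $\mu$ basis signals and tolerance $\eta$, we exhibit a system on which our scheme takes $\Theta(\eta^{-\mu/2})$ experiments, whereas certifying the unique optimal model takes $\Theta(\eta^{-\mu})$.

The sampling rule refines cells according to the Lagrange multipliers of a convex program. The key observation is that at least half of this effort goes to cells which are too coarse for any given nearly optimal model. Several ingredients are classical: refinement by dual weights \cite{BR}, counters as in primal-dual covering algorithms \cite{BE}, farthest-point sampling \cite{Gon}, counting by nested nets \cite{HM}, and lower bounds by local perturbations \cite{BCG}.

We first state the problem and define the benchmark. Then we derive bounds from given samples, present the iterative scheme, and prove the main theorem. Analytical examples on its benefit and its limits close the paper.

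\section{Problem setup and the nonlinearity measure}\label{sec:setup}

Let $\cV\subseteq\mathbb{R}^n$ be spanned by orthonormal signals $v_1,\dots,v_\mu$, and let the input set $\cU\subset\cV$ be compact with $0\in\cU$. Vector norms are Euclidean. As in \cite{MA20}, we exclude small inputs. For a fixed $\epsilon>0$, we write
\begin{gather*}
\Ue=\{u\in\cU:\|u\|\geq\epsilon\}\neq\emptyset,\\
R=\max_{u\in\cU}\|u\|,\qquad \ell=\log_2(2R/\epsilon).
\end{gather*}
We call $\cU$ a \emph{regular box} if
\begin{equation*}
\cU=\Big\{\sum\nolimits_{i=1}^\mu\alpha_iv_i:\underline{\alpha}_i\leq\alpha_i\leq\bar{\alpha}_i\Big\},
\end{equation*}
where $\underline{\alpha}_i\leq0\leq\bar{\alpha}_i$, $\underline{\alpha}_i<\bar{\alpha}_i$, and every nonzero bound has modulus at least $2\epsilon$. This shape is assumed only where stated. Let $\cN_\Lambda$ be the set of $\Lambda$-Lipschitz mappings $\cU\to\mathbb{R}^n$ that vanish at $0$.

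\begin{assu}\label{as}
The unknown system $N$ belongs to $\cN_L$. An experiment with input $u\in\Ue$ returns an arbitrary $y$ with $\|y-N(u)\|\leq\delta\|u\|$. The model set $\cG$ is a nonempty compact convex set of linear mappings $\cV\to\mathbb{R}^n$ with operator norm at most $\Gamma$. The constants $L>0$, $\delta\geq0$, and $\Gamma\geq0$ are known.
\end{assu}

Both noise models of \cite{MA20} are covered. Noise of norm at most $\delta_0$ gives $\delta=\delta_0/\epsilon$, and noise of norm at most $\delta_1\|N(u)\|$ gives $\delta=\delta_1L$. Throughout, we set
\begin{equation*}
K=3L+2\Gamma.
\end{equation*}

\begin{defn}[AE-NLM \cite{SA09,MA20}]
The error gain of a model $G$ and the additive error nonlinearity measure (AE-NLM) on $\Ue$ are
\begin{equation*}
\Phi(N,G)=\max_{u\in\Ue}\frac{\|N(u)-Gu\|}{\|u\|},\quad \Phi^*=\min_{G\in\cG}\Phi(N,G).
\end{equation*}
\end{defn}

For a tolerance $\eta\in(0,L]$, let $\cG_\eta$ be the compact convex set of all $G\in\cG$ with $\Phi(N,G)\leq\Phi^*+\eta$. The \emph{margin} of $G\in\cG_\eta$ is
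\begin{equation*}
s_G(u)=(\Phi^*+\eta)\|u\|-\|N(u)-Gu\|,\quad u\in\Ue.
\end{equation*}
Since $\Phi^*\leq L+\Gamma$, the margin is $K$-Lipschitz and satisfies $0\leq s_G(u)\leq K\|u\|$.

\section{A sample complexity for Lipschitz mappings}

In this section, we define how many experiments an individual system requires. A \emph{procedure} performs finitely many noise-free experiments with inputs from $\cU$, chosen adaptively and possibly at random. It then returns a model $\hat G\in\cG$ and a bound $\hat\gamma\in[0,\infty]$. It is \emph{$\Lambda$-sound} if, on every $N'\in\cN_\Lambda$, the event $\Phi(N',\hat G)>\hat\gamma$ has probability at most $1/10$.

\begin{defn}[Sample complexity]\label{def:D}
Consider all $\Lambda$-sound procedures whose output on $N$ satisfies
\begin{equation}\label{success}
\Phi(N,\hat G)\leq\hat\gamma\leq\Phi^*+\eta
\end{equation}
with probability at least $4/5$. The infimum of their expected numbers of experiments on $N$ is denoted by $D_\Lambda(N,\eta)$.
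\end{defn}

These procedures may depend on $N$ and $\eta$, may fail, and need not provide a lower bound. As in \cite{MA20}, soundness refers only to Lipschitz continuity and not, e.g., to causality.

To connect this with set-membership models \cite{MN,MA20}, let $Z\subseteq\cU$ be finite. Its envelope consists of all $(u,y)$ with $\|y-N(z)\|\leq L\|u-z\|$ for all $z\in Z\cup\{0\}$. Suppose that some $G\in\cG$ satisfies $\|y-Gu\|\leq(\Phi^*+\eta)\|u\|$ for all such pairs with $u\in\Ue$. Then
\begin{equation}\label{certificate}
D_L(N,\eta)\leq|Z|.
\end{equation}
Indeed, a procedure can apply the inputs $Z$, return $(G,\Phi^*+\eta)$ if all outputs agree with those of $N$, and return $(G,\infty)$ otherwise.

\begin{rmk}[Unbounded model sets]
Let $\cU$ be a regular box and let $\cG$ be closed and convex with $0\in\cG$, e.g., all lower triangular Toeplitz matrices restricted to $\cV$. Then $\Phi^*\leq L$, so every $G\in\cG_\eta$ satisfies $\|Gu\|\leq3L\|u\|$ on $\Ue$, and hence on an orthant of $\cV$. Each vector in $\cV$ is the difference of two orthogonal vectors from this orthant, so $\|G\|\leq3\sqrt2L$. Therefore, discarding all models of norm above $\Gamma=5L$ changes neither $\Phi^*$ nor $D_\Lambda(N,\eta)$. Our results thus apply with $K=13L$.
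\end{rmk}

Upper and lower bounds will be linked by a packing number. Let
\begin{equation*}
q=1+\delta/\eta,\qquad M=5qK.
\end{equation*}
A set $S\subseteq\Ue$ is \emph{separated for} $G\in\cG_\eta$ if all distinct $u,u'\in S$ satisfy
\begin{equation}\label{sep}
M\|u-u'\|>\min\{s_G(u),s_G(u')\}.
\end{equation}
We define
\begin{equation*}
P(\eta)=\min_{G\in\cG_\eta}\ \sup\{|S|:S\text{ is separated for }G\}.
\end{equation*}
We repeatedly use the \emph{volume bound}: a ball of radius $r$ in $\cV$ contains at most $(1+2r/a)^\mu$ points with mutual distances at least $a$. Suppose that $s_G(u)\geq\sigma\|u\|$ on a separated set $S$, where $\sigma>0$. Applying the volume bound to each of the at most $\ell$ shells $2^j\epsilon\leq\|u\|<2^{j+1}\epsilon$ that meet $\Ue$ gives
\begin{equation}\label{shell}
|S|\leq\ell\,(1+4M/\sigma)^\mu.
\end{equation}

\section{Joint inference of the measure and the model}

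In this section, we first bound the AE-NLM from given samples by convex programs. Afterwards, their multipliers are turned into a sampling rule. Assumption~\ref{as} holds throughout.

\subsection{Bounds on the AE-NLM from given samples}

Let samples $(u_i,y_i)$ with $u_i\in\Ue$, $i=1,\dots,k$, be given, together with radii $h_i\geq0$ such that the closed balls of radius $h_i$ around the $u_i$ cover $\Ue$. For $\kappa\geq0$, define
\begin{align}
F_i(G,\kappa)&=\frac{\|y_i-Gu_i\|+\kappa Kh_i}{\|u_i\|},\nonumber\\
V(\kappa)&=\min_{G\in\cG}\max_{i\leq k}F_i(G,\kappa).\label{program}
\end{align}
The following bounds are a local version of the covering-radius bounds in \cite{MA19}.

\begin{thm}\label{thm:bounds}
If $G$ solves \eqref{program} for $\kappa=1$, then
\begin{equation}\label{sandwich}
V(0)-\delta\leq\Phi^*\leq\Phi(N,G)\leq V(1)+\delta.
\end{equation}
Moreover,
\begin{equation}\label{convex}
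V(1)-V(0)\leq V(2)-V(1).
\end{equation}
\end{thm}
\begin{proof}
An optimal model $G^*$ satisfies $F_i(G^*,0)\leq\Phi^*+\delta$ for all $i$, which yields the lower bound. Let $u\in\Ue$, choose $i$ with $\|u-u_i\|\leq h_i$, and put $\phi=\|N(u)-Gu\|/\|u\|\leq L+\Gamma$. Then
\begin{align*}
\phi\|u_i\|&\leq\|N(u)-Gu\|+(L+\Gamma)h_i\\
&\leq\|N(u_i)-Gu_i\|+2(L+\Gamma)h_i\\
&\leq(F_i(G,1)+\delta)\|u_i\|,
\end{align*}
which yields the upper bound. Finally, $\max_iF_i$ is jointly convex in $(G,\kappa)$ and $\cG$ is convex. Hence $V$ is convex, and \eqref{convex} follows.
\end{proof}

Each $F_i(\cdot,2)$ is continuous and convex on the compact convex set $\cG$. By the minimax theorem \cite{Sion}, there are multipliers $w_i\geq0$ with $\sum_iw_i=1$ and
\begin{equation}\label{dual}
V(2)=\min_{G\in\cG}\sum\nolimits_iw_iF_i(G,2).
\end{equation}
We define the \emph{rates} $p_i=w_ih_i/\|u_i\|$. An index $i$ is called \emph{coarse} for $G\in\cG_\eta$ if
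\begin{equation*}
s_G(u_i)<4qKh_i.
\end{equation*}
The rates are computed without knowledge of $\cG_\eta$. Nevertheless, they favour the coarse indices of every model in this set.

\begin{lem}\label{lem:half}
Let $V(1)-V(0)>\eta$. Then $\sum_ip_i>0$, and every $G\in\cG_\eta$ satisfies
\begin{equation*}
\sum_{i\text{ coarse for }G}p_i\ \geq\ \frac12\sum_ip_i.
\end{equation*}
\end{lem}
\begin{proof}
Put $H=K\sum_ip_i$. By \eqref{dual}, all $G\in\cG$ and $\kappa\geq0$ satisfy
\begin{equation}\label{dual2}
\sum\nolimits_iw_iF_i(G,\kappa)\geq V(2)-(2-\kappa)H.
\end{equation}
For $\kappa=1$, this gives $V(1)\geq V(2)-H$. Together with \eqref{convex},
\begin{equation}\label{H}
H\geq V(2)-V(1)>\eta.
\end{equation}
Now let $G\in\cG_\eta$. The noise bound implies
\begin{equation*}
s_G(u_i)/\|u_i\|\leq\Phi^*+\eta+\delta-F_i(G,0).
\end{equation*}
Using \eqref{sandwich}, \eqref{dual2} with $\kappa=0$, and \eqref{H}, we obtain
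\begin{align*}
\sum_iw_i\frac{s_G(u_i)}{\|u_i\|}&\leq V(1)+\eta+2\delta-V(2)+2H\\
&<2\delta+2H\leq2qK\sum\nolimits_ip_i.
\end{align*}
All terms on the left are nonnegative, and an index that is not coarse contributes at least $4qKp_i$. Thus these indices carry less than half of $\sum_ip_i$.
\end{proof}

\subsection{Iterative scheme and its sample complexity}

Lemma~\ref{lem:half} does not identify an individual coarse index. We therefore accumulate the rates in counters $c_i$. In addition, each sample receives a fixed range $\rho_i$, which limits the size of its cell.

\begin{algo}[Multiplier-driven AE-NLM inference]\label{alg}\leavevmode
\begin{itemize}
\item[1)] Perform an experiment with any $u_1\in\Ue$. Set $\rho_1=\infty$, $c_1=0$, and $k=1$.
\item[2)] For $i\leq k$, let the cell $C_i$ consist of all $u\in\Ue$ with $\|u-u_i\|\leq\rho_i$ and
\begin{equation*}
\|u-u_j\|\geq\min\{\rho_j,\|u-u_i\|\},\quad j=1,\dots,k.
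\end{equation*}
Set $h_i=\max_{u\in C_i}\|u-u_i\|$.
\item[3)] Solve \eqref{program} for $\kappa=0,1,2$ and compute the rates. Report $\underline{\Phi}_k=V(0)-\delta$, the smallest value $\overline{\Phi}_k$ of $V(1)+\delta$ found so far, and a minimizer $G_k$ belonging to this value. If all rates vanish, stop and keep these outputs for all later $k$.
\item[4)] Let $i^*$ minimize $(1-c_i)/p_i$ among the indices with $p_i>0$, and let $\theta$ be the minimum. Add $\theta p_i$ to each $c_i$. Then reset $c_{i^*}$ from one to zero.
\item[5)] Perform an experiment with an input $u_{k+1}\in C_{i^*}$ at distance $h_{i^*}$ from $u_{i^*}$. Set $\rho_{k+1}=h_{i^*}$ and $c_{k+1}=0$, increase $k$ by one, and return to step 2).
\end{itemize}
\end{algo}

Each $C_i$ is compact and contains $u_i$. The cells cover $\Ue$: a point $u$ belongs to the cell of a nearest $u_i$ among those with $\|u-u_i\|\leq\rho_i$. Since new samples only add constraints, $h_i$ is non-increasing in $k$, and $h_i\leq\rho_i$. Furthermore, $u_{k+1}\in C_{i^*}$ implies
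\begin{equation}\label{ranges}
\|u_i-u_j\|\geq\min\{\rho_i,\rho_j\}>0,\quad i\neq j.
\end{equation}
The algorithm does not use a tolerance. For $\eta\in(0,L]$, let
\begin{equation*}
T(\eta)=\inf\{k:\overline{\Phi}_k-\underline{\Phi}_k\leq2\delta+\eta\}.
\end{equation*}

\begin{thm}[Convergence and sample complexity]\label{main}
Under Assumption~\ref{as}, Algorithm~\ref{alg} has the following properties for every noise realization and every $\eta\in(0,L]$, where $q=1+\delta/\eta$.
\begin{itemize}
\item[(i)] For all $k$, $\underline{\Phi}_k\leq\Phi^*\leq\Phi(N,G_k)\leq\overline{\Phi}_k$. Both bounds are monotone, their limits differ by at most $2\delta$, and
\begin{equation*}
T(\eta)\leq4P(\eta)\leq4\ell\,(1+20qK/\eta)^\mu.
\end{equation*}
If $\delta=0$, then every accumulation point of $(G_k)$ is an optimal model.
\item[(ii)] With $\Lambda=45qK$,
\begin{equation*}
T(\eta)\leq4P(\eta)\leq8\,D_{\Lambda}(N,\eta).
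\end{equation*}
\item[(iii)] Let $\cU$ be a regular box and $N\in\cN_{(1-\tau)L}$ for some $\tau\in(0,1)$, which need not be known. With $B=(500qK/(\tau L))^\mu$,
\begin{equation*}
P(\eta)\leq B\big(10\log_2(13/\tau)\,D_L(N,\eta)+\ell\big).
\end{equation*}
If also $\delta=0$ and $\eta<\tau L/4$, then
\begin{equation}\label{optimal}
D_L(N,\eta)\leq T(\eta)\leq4P(\eta)\leq C\,D_L(N,\eta)
\end{equation}
with $C=8B\,(5\log_2(13/\tau)+\ell)$.
\end{itemize}
\end{thm}

The constants in (ii) and (iii) depend neither on $n$ nor on the dimension of $\cG$. Those in (ii) are also independent of $\mu$, $\cU$, and $\epsilon$. The limit $2\delta$ cannot be lowered in general: for $\cG=\{0\}$ and $2\delta\leq L$, the data $y=\delta u$ are consistent with both $N(u)=0$ and $N(u)=2\delta u$.

\begin{proof}[Proof of Theorem~\ref{main} (i)]
The bounds are valid by Theorem~\ref{thm:bounds} and monotone by construction. Fix $G\in\cG_\eta$ attaining $P(\eta)$, and let $1\leq k<T(\eta)$. In each of the iterations $1,\dots,k$, we have $V(1)-V(0)>\eta$. Thus Lemma~\ref{lem:half} applies, and the algorithm does not stop.

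Call $j\leq k+1$ \emph{marked} if $s_G(u_j)<M\rho_j$, and let $m$ be the number of marked indices. Index $1$ is marked. By \eqref{ranges}, the marked inputs are separated for $G$, so $m\leq P(\eta)$. An index that is coarse in some iteration is marked, since $h_i\leq\rho_i$. Moreover, if the selected index $i^*$ is coarse, then the new index $j$ is marked, because $\rho_j=h_{i^*}$ and
\begin{equation*}
s_G(u_j)\leq s_G(u_{i^*})+Kh_{i^*}<(4q+1)Kh_{i^*}\leq M\rho_j.
\end{equation*}
Hence at most $m-1$ resets occur at indices which are coarse at the time of the reset.

Since $h_i$ is non-increasing, the iterations in which $i$ is coarse form an initial segment of those in which $i$ exists. The amount added to $c_i$ during this segment is at most one plus the number of its resets in the segment. In total, at most $m+(m-1)$ is therefore added to counters of currently coarse indices. By Lemma~\ref{lem:half}, at most $4m-2$ is added to all counters. On the other hand, each of the $k$ resets removes one unit. Thus $k\leq4m-2$, which proves $T(\eta)\leq4P(\eta)$.

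An optimal model has margin at least $\eta\|u\|$, so \eqref{shell} gives the stated bound on $P(\eta)$. In particular, $T(\eta)$ is finite for every $\eta$, and the limits differ by at most $2\delta$. The last claim follows from the continuity of $\Phi(N,\cdot)$.
\end{proof}

\begin{rmk}[Computation]
Theorem~\ref{main} counts experiments, and its constants are not optimized. Iteration $k$ solves three convex programs with $k$ second-order cone constraints besides $G\in\cG$. The radii require nonconvex, purely geometric problems in $\mu$ variables. Unlike in \cite{MA20}, the computational effort per iteration therefore grows with $k$.
\end{rmk}

\subsection{Experiments required by every sound procedure}

For the remaining claims, we locate regions that a sound procedure has to sample. Balls suffice for (ii). For (iii), we also need annuli, since a single sample could otherwise account for balls on arbitrarily many scales. The annuli are obtained by moving along a ray from the origin, where both $Gu$ and $\|u\|$ scale linearly. We use Kirszbraun's theorem \cite{Kir}: a Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

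\begin{lem}\label{lem:hit}
Let $N\in\cN_{L_0}$ with $L_0<\Lambda$, and consider a procedure as in Definition~\ref{def:D}. Let $Z$ be the random set of its inputs on $N$, and $Z_0=Z\cup\{0\}$. There is a model $G\in\cG_\eta$ and, for each $u\in\Ue$, an event $A_u$ of probability at least $3/5$ such that
\begin{equation}\label{hit}
\Pr\big(A_u\cap\{Z_0\cap W=\emptyset\}\big)\leq1/10
\end{equation}
for each of the following sets $W$.
\begin{itemize}
\item[(a)] $W=\{z:\|z-u\|\leq r\}$, where $(\Lambda-L_0)r>4s_G(u)$.
\item[(b)] $W=\{z:\tau d/4<\|z-u\|<2d/\tau\}$, where $d\leq\|u\|/3$ and $\tau Ld>11s_G(u)$, provided that $\cU$ is a regular box, $\Lambda=L$, and $L_0=(1-\tau)L$ with $\tau\in(0,1)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $A$ be the event \eqref{success}. Since $\cG_\eta$ is compact and convex, it contains $G=\E[\hat G\mid A]$. Fix $u\in\Ue$ and a unit vector $e$ with $e^T(N(u)-Gu)=\|N(u)-Gu\|$. The random variable
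\begin{equation*}
\xi=(\Phi^*+\eta)\|u\|-e^T(N(u)-\hat Gu)
\end{equation*}
is nonnegative on $A$, and $\E[\xi\mid A]=s_G(u)$. By Markov's inequality, $A_u=A\cap\{\xi\leq4s_G(u)\}$ has probability at least $\frac34\cdot\frac45=\frac35$.

If $0\in W$, then \eqref{hit} is trivial. Otherwise, we construct $t>0$ and $b>4ts_G(u)$ such that $v=tu$ lies in $W\cap\Ue$ and $y=tN(u)+be$ satisfies
\begin{equation}\label{compatible}
\|y-N(z)\|\leq\Lambda\|v-z\|,\quad z\in\cU\setminus W.
\end{equation}
In case (a), take $t=1$ and $b=(\Lambda-L_0)r$. Then \eqref{compatible} follows from the triangle inequality.

In case (b), take $t=1-d/\|u\|$ if $\|u\|\geq3\epsilon/2$, and $t=1+d/\|u\|$ otherwise. The first choice gives $\|v\|\geq\epsilon$, and the second gives $\epsilon\leq\|v\|<2\epsilon$. As the box is regular, $v\in\Ue$ for both. Also $\|v-u\|=d$, so $v\in W$. Take $b=\tau Ld/2$, which exceeds $4ts_G(u)$ since $t\leq4/3$. From $\|N(u)\|\leq(1-\tau)L\|u\|$, we obtain
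\begin{equation*}
\|y-N(u)\|\leq(1-\tau/2)Ld.
\end{equation*}
If $\|z-u\|\leq\tau d/4$, then
\begin{equation*}
\|y-N(z)\|\leq L(d-\tau d/4)\leq L\|v-z\|.
\end{equation*}
If $\|z-u\|\geq2d/\tau$, then
\begin{align*}
\|y-N(z)\|&\leq Ld+(1-\tau)L\|u-z\|\\
&\leq L(\|u-z\|-d)\leq L\|v-z\|.
\end{align*}
This proves \eqref{compatible}.

By Kirszbraun's theorem, some $N'\in\cN_\Lambda$ agrees with $N$ outside $W$ and has $N'(v)=y$. Run the procedure on $N$ and $N'$ with the same random seed. On the event in \eqref{hit}, both runs coincide and
\begin{align*}
\|N'(v)-\hat Gv\|&\geq t\big((\Phi^*+\eta)\|u\|-\xi\big)+b\\
&>(\Phi^*+\eta)\|v\|\geq\hat\gamma\|v\|.
\end{align*}
Thus the output is wrong for $N'$, and soundness yields \eqref{hit}.
\end{proof}

In the next two proofs, we fix a procedure as in Definition~\ref{def:D} with $\E|Z|<\infty$, the model $G$ from Lemma~\ref{lem:hit}, and a finite set $S$ that is separated for $G$. We abbreviate $s=s_G$. A bound on $|S|$ in terms of $\E|Z|$ carries over to $P(\eta)$, and we then take the infimum over the procedures.

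\begin{proof}[Proof of Theorem~\ref{main} (ii)]
Let $L_0=L$, so that $\Lambda-L_0\geq44qK$. By \eqref{sep} and the Lipschitz continuity of $s$, distinct $u,u'\in S$ satisfy
\begin{equation*}
s(u)+s(u')<(2M+K)\|u-u'\|\leq11qK\|u-u'\|.
\end{equation*}
The closed balls of radius $s(u)/(11qK)$ around the points $u\in S$ are therefore disjoint. They avoid the origin because $s(u)\leq K\|u\|$. Both properties persist after slightly increasing the radii. By Lemma~\ref{lem:hit} (a), $Z$ meets each enlarged ball with probability at least $3/5-1/10=1/2$. Hence $|S|\leq2\E|Z|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (iii)]
Let $\Lambda=L$ and $L_0=(1-\tau)L$. First, $s$ is positive. Indeed, if $s(u)=0$, then Lemma~\ref{lem:hit} (b) provides infinitely many disjoint annuli, each met by $Z_0$ with probability at least $1/2$. This contradicts $\E|Z|<\infty$. For $u\in S$, let $r(u)$ be the integer power of two with
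\begin{equation}\label{scale}
\tau Lr(u)/8\leq s(u)<\tau Lr(u)/4.
\end{equation}
On $S_1=\{u\in S:\|u\|\leq3r(u)\}$, we have $s(u)\geq\tau L\|u\|/24$. Thus \eqref{shell} gives
\begin{equation}\label{S1}
|S_1|\leq\ell\,\big(1+96M/(\tau L)\big)^\mu\leq\ell B.
\end{equation}

Call $u\in S\setminus S_1$ \emph{detected} if, with $r=r(u)$, there are $x,x'\in Z_0$ such that
\begin{equation}\label{detected}
\|x-u\|\leq r,\qquad 3r<\|x'-u\|<36r/\tau^2.
\end{equation}
By \eqref{scale}, Lemma~\ref{lem:hit} (a) applies to the first condition. If $\|u\|<36r/\tau$, then $x'=0$ satisfies the second. Otherwise, Lemma~\ref{lem:hit} (b) applies with $d=12r/\tau$, and every point of that annulus satisfies the second condition. Hence $u$ is detected with probability at least $3/5-2/10=2/5$.

Next, we count the detected points for a fixed realization of $Z$. For the integer powers of two $r$, define nested sets $Z(r)$ as follows. Let $Z(r)=\{0\}$ for $r\geq R$. For smaller $r$, extend $Z(2r)$ to a maximal subset $Z(r)\subseteq Z_0$ whose points are more than $r$ apart. Every point of $Z_0$ is then within distance $r$ of $Z(r)$. Put $J=\lceil\log_2(78/\tau^2)\rceil$. Call a pair $(r,z)$ with $z\in Z(r)$ \emph{crowded} if another point of $Z(r)$ lies within distance $2^{J-1}r$ of $z$.

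If $(r,z)$ is crowded and $z\in Z(2^Jr)$, then such a neighbour lies in $Z(r)\setminus Z(2^Jr)$, and distinct points of $Z(2^Jr)$ cannot share a neighbour. All other crowded $z$ lie in $Z(r)\setminus Z(2^Jr)$ themselves. The total number of crowded pairs is therefore at most
\begin{equation}\label{crowded}
2\sum_r|Z(r)\setminus Z(2^Jr)|\leq2J|Z|,
\end{equation}
since each nonzero point of $Z_0$ occurs in exactly $J$ terms.

Let $u$ be detected and $r=r(u)$. Replacing $x$ and $x'$ in \eqref{detected} by nearest points $z,z'\in Z(r)$ gives
\begin{equation*}
\|z-u\|\leq2r<\|z'-u\|<37r/\tau^2.
\end{equation*}
Thus $0<\|z-z'\|<39r/\tau^2\leq2^{J-1}r$, and we assign $u$ to the crowded pair $(r,z)$. The points assigned to one pair lie in a ball of radius $2r$. By \eqref{sep} and \eqref{scale}, they are more than $\tau Lr/(8M)$ apart, so there are at most $(1+32M/(\tau L))^\mu\leq B$ of them. Taking expectations and using \eqref{crowded} yields
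\begin{equation*}
\tfrac25|S\setminus S_1|\leq2JB\,\E|Z|.
\end{equation*}
With \eqref{S1} and $J\leq2\log_2(13/\tau)$, this proves the bound on $P(\eta)$.

Finally, let $\delta=0$ and $\eta<\tau L/4$. At an input $u$ attaining $\Phi(N,G)$, we have $s(u)\leq\eta\|u\|$. Lemma~\ref{lem:hit} (a) thus applies to a ball of some radius $r<\|u\|$, which gives $\E|Z|\geq1/2$. Therefore $\ell\leq2\ell D_L(N,\eta)$, and the last inequality in \eqref{optimal} follows. The first holds because Algorithm~\ref{alg}, stopped at $T(\eta)$, is an $L$-sound procedure satisfying \eqref{success}.
\end{proof}

\section{Analytical Examples}

In this section, $\cU$ is a regular box, $\delta=0$, and asymptotic statements refer to $\eta\to0$. We use the following consequence of the volume bound. If $s_G(u)\geq c(\eta+\|u-a\|)$ on a separated set, with fixed $c>0$ and $a\in\cU$, then this set has $O(\log(1/\eta))$ points. Indeed, the ball of radius $\eta$ around $a$ and each dyadic shell outside it contain $O(1)$ of them.

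\subsection{Benefit of updating the model}

Let $n=2\mu$, let $\cV$ consist of the signals supported on the odd time steps, and let $Q$ be the unit delay. For $u\in\cV$, the signals $u$ and $Qu$ are orthogonal and have equal norm. Consider the filters
\begin{equation*}
\cG=\{g_1I+g_2Q:g\in\mathbb{R}^2,\ \|g\|\leq1\}.
\end{equation*}
Choose two disjoint closed balls in $\Ue$, with centres $a_\pm$ and radius $b$, whose complement in $\Ue$ has nonempty interior in $\cV$. Let $t=\|u-a_\pm\|/b$ in the respective ball and $t=1$ elsewhere. Define
\begin{equation*}
f(u)=(\pm(1-t),t),\quad N(u)=f_1(u)u+f_2(u)Qu,
\end{equation*}
and let $L$ be twice a Lipschitz constant of $N$. The relative error of the model $g$ at $u$ is $\|f(u)-g\|$. Since $\|f\|\leq1$ and $\max_\pm\|f(a_\pm)-g\|^2\geq1+\|g\|^2$, we have $\Phi^*=1$, with the unique optimal model $g=0$.

Every model in $\cG_\eta$ satisfies $\|g\|^2\leq2\eta+\eta^2$. Its margin is thus $O(\sqrt\eta)$ outside the balls, and $P(\eta)=\Omega(\eta^{-\mu/2})$. For $g=(0,\sqrt\eta)$, the inequality $\sqrt x\leq(1+x)/2$ gives
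\begin{equation*}
1+\eta-\|f(u)-g\|\geq\eta/2+t\sqrt\eta+t(1-t).
\end{equation*}
This model therefore lies in $\cG_\eta$. A set separated for it has $O(\log(1/\eta))$ points with $t\leq1/2$ and $O(\eta^{-\mu/2})$ points with $t>1/2$. By \eqref{optimal},
\begin{equation*}
T(\eta)=\Theta(\eta^{-\mu/2}).
\end{equation*}
In contrast, the optimal model has margin $\eta\|u\|$ outside the balls. Theorem~\ref{main} for the model set $\{0\}$ shows that certifying this model takes $\Theta(\eta^{-\mu})$ experiments. A scheme that keeps its initial model for all tolerances thus either fails to converge to $\Phi^*$ or has at least twice the exponent.

\subsection{Necessity of convexity}

\begin{prop}
Let $\cG=\{I,-I\}$. There are $L,c>0$ with the following property. For every deterministic scheme whose lower and upper bounds on the AE-NLM are valid on $\cN_L$, and every small $\eta$, there is an $N\in\cN_{L/2}$ on which the scheme needs at least $c\eta^{-\mu}$ experiments to bring its bounds within distance $\eta$, although $D_L(N,\eta)=O(\log(1/\eta))$.
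\end{prop}
\begin{proof}
Fix $a\in\Ue$ and $t(u)=\min\{1,\|u-a\|/b\}$, with $b$ so small that $\{u\in\Ue:t(u)=1\}$ contains a ball. This ball contains $m\geq c\eta^{-\mu}$ disjoint balls of radius $\eta$. For each of their centres $x$, put
\begin{align*}
f_0(u)&=-\tfrac14+(\tfrac12+2\eta)(1-t(u)),\\
f_x(u)&=f_0(u)-2\max\{\eta-\|u-x\|,0\}.
\end{align*}
For $\eta\leq1/8$, the systems $N_0(u)=f_0(u)u$ and $N_x(u)=f_x(u)u$ have a common Lipschitz constant $L/2$. The AE-NLM of $N_0$ is $5/4$, whereas $\Phi(N_x,\pm I)=5/4+2\eta$.

The first $m-1$ inputs of the scheme on $N_0$ miss one of the balls, say the one around $x$. The scheme receives the same data from $N_x$, so its bounds still differ by at least $2\eta$. However, the margin of $-I$ for $N_x$ is at least $\epsilon(\eta+t(u)/2)$. By Theorem~\ref{main} (i), Algorithm~\ref{alg} with the model set $\{-I\}$ achieves \eqref{success} on $N_x$ after $O(\log(1/\eta))$ experiments.
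\end{proof}

The two further samples at $a$ and $x$ certify the exact lower bound for $N_x$. Hence the gap remains if the competitor has to provide both bounds.

\subsection{Necessity of an exponential factor}

The last example shows that Theorem~\ref{main} (ii) fails for $\Lambda=L$ and that the factor in \eqref{optimal} must be exponential in $\mu$. We use Rogers' theorem \cite{Rog}: for $\mu\geq3$, the space $\mathbb{R}^\mu$ has a periodic covering by congruent balls with density at most $\vartheta=\mu\ln\mu+\mu\ln\ln\mu+5\mu$.

\begin{prop}
Let $\mu\geq3$, $\cG=\{0\}$, and $L=1$. For every deterministic scheme whose upper bounds are valid on $\cN_1$, and every small $\eta$, there is an $N\in\cN_{1/2}$ on which it needs at least
\begin{equation*}
\frac{1.05^\mu}{12\vartheta}\,D_1(N,\eta)
\end{equation*}
experiments to reach the upper bound $\Phi^*+\eta$.
\end{prop}
\begin{proof}
Put $\gamma=1/(2\mu)$, $r=R\eta$, and $f_0(u)=\max\{\gamma\|u\|-r,0\}$. Fix a unit vector $e$ and an input $u_R\in\cU$ of norm $R$. Let $m$ be $\vol(\Ue)$ divided by the volume of a ball of radius $r$. Let $X$ consist of $0$, $u_R$, and the first $\lfloor m/3\rfloor$ inputs of the scheme on $f_0e$.

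Since $(1-\gamma)^{-\mu}\leq2$, the closed balls of radius $r/(1-\gamma)$ around $X$ miss some $u\in\Ue$ once $m>12$. The $1$-Lipschitz function $\min_{x\in X}(f_0(x)+\|\cdot-x\|)$ agrees with $f_0$ on $X$ and exceeds $\gamma\|u\|$ at this $u$. On any system agreeing with $f_0e$ on $X$, the scheme therefore needs more than $m/3$ experiments to reach the bound $\gamma$.

Take a uniformly random translate of a Rogers covering of $\cV$ with radius $r'=1.05r/(1+\gamma)$. Call a centre good if it lies in $\Ue$ at distance at least $r/5$ from $X$. Call it bad if it is not good but its ball meets $\Ue$. Bad centres lie within $r/5$ of $X$, or outside $\Ue$ within $r'$ of $\Ue$. For small $r$, this region has volume at most $5^{-\mu}\vol(\Ue)$. By averaging, some translate satisfies
\begin{equation}\label{rogers}
\#\text{good}+5^\mu\,\#\text{bad}\leq2\vartheta m(r/r')^\mu\leq\frac{4\vartheta m}{1.05^{\mu}}.
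\end{equation}
Let $d(u)$ be the distance to the good centres of this translate, and define $N=fe$ by
\begin{equation*}
f(u)=f_0(u)-\tfrac14\max\{r/5-d(u),0\}.
\end{equation*}
Then $N\in\cN_{1/2}$ and $f=f_0$ on $X$. For small $r$, we have $0\leq f(u)\leq\gamma\|u\|-r$ on $\Ue$, with equality on the right at $u_R$. Hence $\Phi^*+\eta=\gamma$.

A sample at $z\in\Ue$ with $f(z)\leq\gamma\|z\|-\sigma$ forces $\|y\|\leq\gamma\|u\|$ on the envelope whenever $\|u-z\|\leq\sigma/(1+\gamma)$. At a good centre, we can take $\sigma=1.05r$, so one sample handles its ball. At any point of $\Ue$, we can take $\sigma=r$. By the volume bound, the part of a bad ball in $\Ue$ is handled by a maximal subset with mutual distances at least $r/(1+\gamma)$, which has at most $5^\mu$ points. By \eqref{certificate} and \eqref{rogers}, $D_1(N,\eta)\leq4\vartheta m/1.05^\mu$, and the claim follows.
\end{proof}

\section{Conclusions}

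We used the multipliers of a convex program to select experiments for the joint inference of a nonlinearity measure and a linear model. For compact convex model sets, the resulting bounds converge up to twice the relative noise level. For exact data, the scheme is within a factor of eight of the best sound procedure for an enlarged Lipschitz bound. On regular boxes and under a strict Lipschitz bound, it attains the optimal order on every system without enlargement. Open questions include stochastic noise, the use of causality as prior knowledge, and whether the same guarantees are possible with bounded computational effort per iteration.

\end{document}
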